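# Maximal inequalities and conditionally orthogonal increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lê derived martingale inequalities from John–Nirenberg inequalities for weighted BMO processes, and remarked that the martingale property enters only through conditional isometries. We determine how far such an isometry reaches. For real, square integrable, continuous processes with conditionally orthogonal increments, the two-sided Burkholder–Davis–Gundy inequality holds in $L^p$ exactly when $p>1$. Among those whose maximal function is in $L^p$, Doob's inequality holds for every $p>1$ except $p=3$, where it fails. For sequences, the corresponding ranges are $p\ge2$ and $p=2$. We also show that a continuous process in this class which belongs to BMO is a martingale. In particular, a real continuous adapted process with $X_0=0$ and $\mathbb E((X_t-X_s)^2|\mathcal F_s)=t-s$ is a Brownian motion. The analogous statement for the Euclidean norm in the plane is false.

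## 1. Introduction and main results

The inequalities of Doob [Doo53] and of Burkholder, Davis and Gundy [BDG72] are usually proved by stopping a martingale. Lê [Lê22] proposed another route, through maximal inequalities which hold for arbitrary adapted processes. After his Theorem 3.2, he points out that this route needs only conditional $L^2$ isometries. It yields the Burkholder–Davis–Gundy inequalities in $L^p$ for $p>2$. One may ask whether this restriction comes from the method or from the hypothesis, and whether Doob's inequality survives as well. This note answers both questions.

We work on a filtered probability space satisfying the usual conditions and write $\mathbb E_S=\mathbb E(\cdot|\mathcal F_S)$, $\|\cdot\|_p=(\mathbb E|\cdot|^p)^{1/p}$ and $X^*_t=\sup_{s\le t}|X_s|$. Constants $C_p$ depend only on $p$. Processes are real valued unless stated otherwise.

**Definition 1.1.** A square integrable adapted process $X$ with $X_0=0$, indexed by $[0,\tau]$ or by $\{0,\dots,n\}$, has *conditionally orthogonal increments* (is COI) if
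$$\mathbb E_s[(X_t-X_s)(X_u-X_t)]=0\quad\text{whenever } s\le t\le u.\tag{1.1}$$

For a sequence $f$, put $d_k=f_k-f_{k-1}$ and $[f]_k=\sum_{j\le k}d_j^2$. Then (1.1) means that $\mathbb E_{j-1}(d_jd_k)=0$ for $j<k$. Equivalently,
$$\mathbb E_i(f_k-f_i)^2=\mathbb E_i([f]_k-[f]_i),\qquad i\le k.\tag{1.2}$$
This is the second of the two identities used in [Lê22, Section 3]. The first is stronger. It requires $d_j\mathbb E_jd_k=0$ for $j<k$, which is the martingale property when the differences never vanish, and we do not impose it.

For continuous paths this distinction disappears. By Lemma 3.1, a continuous COI process has a continuous quadratic variation $\langle X\rangle$, and
$$\mathbb E_s(X_t-X_s)^2=\mathbb E_s(\langle X\rangle_t-\langle X\rangle_s).\tag{1.3}$$
Such a process need not be a semimartingale (Example 4.2).

**Theorem 1.2.** *Let $X$ be a continuous COI process. For every $p\in(1,\infty)$,*
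$$C_p^{-1}\|\langle X\rangle_\tau^{1/2}\|_p\le\|X^*_\tau\|_p\le C_p\|\langle X\rangle_\tau^{1/2}\|_p.\tag{1.4}$$
*If $p\in(1,3)$, or if $p\in(3,\infty)$ and $X^*_\tau\in L^p$, then*
$$\|X^*_\tau\|_p\le C_p\|X_\tau\|_p.\tag{1.5}$$

Each restriction in this theorem is necessary. For $p\le1$, (1.5) already fails for martingales. The remaining cases are covered by the next result.

**Theorem 1.3.** *Among continuous COI processes for which $X^*_\tau$ has all moments:*

1. *the ratio $\|X_\tau\|_p/\|\langle X\rangle_\tau^{1/2}\|_p$ is unbounded for every $p\in(0,1]$;*
2. *the ratio $\|X^*_\tau\|_3/\|X_\tau\|_3$ is unbounded.*

*Moreover, there is a continuous COI process with $X_\tau=-1$ and $X^*_\tau\notin L^3$.*

Thus Davis's inequality is lost, and $3$ is an isolated exceptional exponent for Doob's inequality. We do not address the first inequality of (1.4) by itself when $p\le1$. In discrete time, the ranges are different.

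**Theorem 1.4.** *Consider COI sequences $f=(f_k)_{k\le n}$.*

1. *For $p\in[2,\infty)$, one has $C_p^{-1}\|[f]_n^{1/2}\|_p\le\|f_n^*\|_p\le C_p\|[f]_n^{1/2}\|_p$. In particular, $\|f^*_n\|_2\le C_2\|f_n\|_2$.*
2. *For $p\in(0,2)$, the best constant in $\|f^*_n\|_p\le C\|[f]_n^{1/2}\|_p$ is $\sqrt n$. The best constant in the reverse inequality lies in $[\sqrt n,2\sqrt n]$.*
3. *For every $p\in(0,\infty)\setminus\{2\}$, the inequality $\|f_n^*\|_p\le C\|f_n\|_p$ fails for bounded sequences with any $C$ independent of $n$.*

Our last theorem gives lower bounds on the size of a continuous COI process which is not a martingale. In particular, the weights of [Lê22] are essential here: in unweighted BMO the class contains only martingales.

**Theorem 1.5.** *Let $X$ be a continuous COI process.*

1. *If $\sup_s\|\mathbb E_s(X_\tau-X_s)^2\|_\infty<\infty$, then $X$ is a martingale.*
2. *If $\mathbb E\exp(\theta^2\langle X\rangle_\tau/2)<\infty$ for some $\theta>0$, then $\theta|\mathbb E_s(X_t-X_s)|\le1$ for all $s\le t$. The constant $1$ is optimal.*

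By the John–Nirenberg inequality [Lê22, Theorem 1.3], the hypothesis of part 1 holds for every BMO process. As a consequence, the martingale hypothesis can be removed from Lévy's characterization.

**Corollary 1.6.** *Let $X$ be a real continuous adapted process with $X_0=0$ and $\mathbb E_s(X_t-X_s)^2=t-s$ for all $s\le t$. Then $X$ is an $(\mathcal F_t)$-Brownian motion. In contrast, there is a continuous adapted process in $\mathbb R^2$ with $\mathbb E_s|X_t-X_s|^2=2(t-s)$ for all $s\le t$ which is not a martingale.*

The main tool is an Itô formula in which a test function is replaced by its tangent line, evaluated at the terminal value (Lemma 3.2). For the function $|x|^p$, this produces the factor $3-p$.

*Relation to previous works.* The case $p>2$ of (1.4) and of Theorem 1.4(1) is obtained by Lê's argument, whose roots are in Garsia [Gar73] and Stroock [Str73]. We use his result in the following form [Lê22, Theorem 1.1]: for an integrable adapted RCLL process $V$ and $m\in(1,\infty)$,
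$$\Big\|\sup_{t\le\tau}|V_t-V_0|\Big\|_m\le C_m\Big\|\sup_{t\le\tau}\mathbb E_t|V_\tau-V_{t-}|\Big\|_m.\tag{1.6}$$
We are not aware of earlier results on the other exponents. For sequences which are merely orthogonal, the maximal inequality in $L^2$ loses the Rademacher–Menshov factor $\log n$.

Condition (1.1) says that $X$ is a martingale on $[0,t]$ under the signed measure $(X_u-X_t)\,d\mathbb P$. Lévy's theorem under signed measures was studied by Ruiz de Chavez [RdC84]. The Riemann sums in Lemma 3.2 follow Föllmer [Föl81], and the use of Jensen's inequality in Theorem 1.5(1) follows Kazamaki [Kaz94]. The hypothesis of Theorem 1.5(2) is Novikov's condition [Nov72]. Bounding moments through the zeros of Hermite polynomials is classical for martingales, see [Dav76].

## 2. Inequalities for sequences

**Proof of Theorem 1.4.** *Part 1, $p=2$.* By (1.2), $\mathbb E[f]_n=\mathbb Ef_n^2$, so it suffices to prove Doob's inequality. Put $N_k=\mathbb E_kf_n$, $dN_k=N_k-N_{k-1}$ and $r_k=N_k-f_k$. Squaring the identity $r_{k-1}+dN_k=d_k+r_k$ gives
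$$r_k^2-r_{k-1}^2\le dN_k^2+2(r_{k-1}dN_k-d_kr_k).$$
By (1.1), $\mathbb E_{k-1}(d_kr_k)=0$. Hence $L_k=\sum_{j=1}^k(r_{j-1}dN_j-d_jr_j)$ is a martingale, and
$$[L]_n^{1/2}\le r_n^*\big([N]_n^{1/2}+[f]_n^{1/2}\big),\qquad\text{where }[N]_n=\sum_{j=1}^ndN_j^2.$$
We have $\mathbb E(r_0^2+[N]_n)=\mathbb Ef_n^2$. Davis's inequality $\mathbb EL_n^*\le C\,\mathbb E[L]_n^{1/2}$ [Dav70] and the Cauchy–Schwarz inequality therefore give
$$\|r_n^*\|_2^2\le\|f_n\|_2^2+C\|r_n^*\|_2\|f_n\|_2.$$
Thus $\|r_n^*\|_2\le C\|f_n\|_2$. We conclude from $f_n^*\le N_n^*+r_n^*$ and Doob's inequality for $N$.

*Part 1, $p>2$.* By (1.2),
$$|d_k|+\mathbb E_k|f_n-f_k|\le2(\mathbb E_k[f]_n)^{1/2},\qquad d_k^2+\mathbb E_k([f]_n-[f]_k)\le8\,\mathbb E_k(f_n^*)^2.$$
Apply (1.6) to the step processes defined by $f$ and $[f]$, with $m=p$ and $m=p/2$ respectively. Doob's martingale inequality in $L^{p/2}$ finishes the proof.

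*Part 2.* Pointwise, $f_n^*\le\sqrt n\,[f]_n^{1/2}$ and $[f]_n^{1/2}\le2\sqrt n\,f_n^*$.

For the lower bounds, let $\xi_1,\xi_2,\dots$ be independent, equal to $-b$ with probability $(1+b^2)^{-1}$ and to $1$ otherwise. Given real numbers $a_k$, set
$$d_k=a_k|\xi_1\cdots\xi_{k-1}|\,\xi_k.$$
Since $\mathbb E(\xi_j|\xi_j|)=0$, we have $\mathbb E_{j-1}(d_jd_k)=0$ for $j<k$ in the filtration of the $\xi_j$. As $b\to\infty$, both $\mathbb P(\xi_j=1)$ and $\mathbb E|\xi_j|^p$ tend to $1$, because $p<2$. Hence $d_k\to a_k$ in $L^p$. The choices $a_k=1$ and $a_k=(-1)^k$ give the two lower bounds.

*Part 3.* For $p<2$, use the previous construction with $n=2$ and $(a_1,a_2)=(1,-1)$.

For $p>2$, let $\eta$ equal $b>1$ with probability $(2b-1)^{-2}$, and $1/2$ otherwise. Then $\mathbb E\eta=\mathbb E\eta^2$, and $\mathbb E\eta^p>1$ for large $b$. Multiplying $\eta$ by an independent Bernoulli variable, we obtain a bounded $\xi\ge0$ with
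$$\mathbb E\xi=\mathbb E\xi^2,\qquad\mathbb E\xi^p=1,\qquad\mathbb P(\xi=0)>0.$$
For independent copies $\xi_j$, put $R_k=\xi_1\cdots\xi_k$, $R_0=1$ and $f_k=R_k-1$. For $j<k$,
$$d_jd_k=R_{j-1}^2(\xi_j^2-\xi_j)\,\xi_{j+1}\cdots\xi_{k-1}(\xi_k-1),$$
so $f$ is COI. The martingale $R^p$ has mean one and tends to zero a.s., so its supremum is not integrable. Hence $\|f_n\|_p\le2$, while $\|f_n^*\|_p\to\infty$. ∎

## 3. Inequalities for continuous processes

In this section $X$ is a continuous COI process and $Y=X_\tau$. We use the dyadic partitions $(t_i)$ of $[0,\tau]$ and write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$.

**Lemma 3.1.** *We have $X^*_\tau\in L^2$. There is a continuous, nondecreasing, integrable, adapted process $Q=\langle X\rangle$ with $Q_0=0$ which satisfies (1.3). Moreover, $\max_k|\sum_{i<k}(\Delta_iX)^2-Q_{t_k}|\to0$ in $L^1$ as the mesh tends to zero.*

**Proof.** The first claim follows from Theorem 1.4(1) by monotone convergence. The RCLL process
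$$\Pi_t=\mathbb E_tY^2-2X_t\mathbb E_tY+X_t^2$$
satisfies $\Pi_S=\mathbb E_S(Y-X_S)^2$ at every stopping time $S$. By (1.1), $\Pi_s-\mathbb E_s\Pi_t=\mathbb E_s(X_t-X_s)^2$, so $\Pi$ is a supermartingale.

It is of class (D), since $\Pi_S\le4\mathbb E_S(X_\tau^*)^2$. It is regular, since $S_n\uparrow S$ implies $\mathbb E\Pi_{S_n}\to\mathbb E\Pi_S$ by dominated convergence. The Doob–Meyer theorem [KS91, Theorems 1.4.10 and 1.4.14] gives $\Pi_t=\mathbb E_t(Q_\tau-Q_t)$ with $Q$ continuous. This proves (1.3).

The variables $e_i=(\Delta_iX)^2-\Delta_iQ$ are martingale differences. By Davis's inequality,
$$\mathbb E\max_k\Big|\sum_{i<k}e_i\Big|\le C\,\mathbb E\Big(\sum_ie_i^2\Big)^{1/2}\le C\big(\mathbb E\max_i|e_i|\big)^{1/2}(2\mathbb EQ_\tau)^{1/2}.$$
The right-hand side tends to zero by path continuity and dominated convergence. ∎

For a function $g(x,a)$, we define the random function
$$\widehat g(x,a)=g(x,a)+(Y-x)g_x(x,a).$$

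**Lemma 3.2.** *Let $A$ be a continuous nondecreasing adapted process with constant $A_0>0$. For $K>A_0$, put $T=\tau\wedge\inf\{t:|X_t|+Q_t+A_t\ge K\}$. Then for every $g\in C^3(\mathbb R\times(0,\infty))$,*
$$\mathbb E\big[\widehat g(X_T,A_T)-\widehat g(0,A_0)\big]=\mathbb E\int_0^T\widehat{g_a}(X,A)\,dA+\frac12\mathbb E\int_0^T\widehat{g_{xx}}(X,A)\,dQ.\tag{3.1}$$

**Proof.** After multiplying by a cutoff, we may assume that $g$ has compact support. Let $(x,a)$ and $(x',a')$ be the values of $(X,A)$ at $t_i$ and $t_{i+1}$, and put
$$\rho_i=\widehat g(x',a')-\widehat g(x,a)-g_{xx}(x,a)(x'-x)(Y-x').$$
The last term has zero conditional expectation given $\mathcal F_{t_i}$, by (1.1). Since $\partial_x\widehat g=(Y-x)g_{xx}$,
$$\rho_i=\int_a^{a'}\widehat{g_a}(x',v)\,dv+\int_x^{x'}g_{xx}(u,a)(x'-u)\,du+(Y-x')\int_x^{x'}\big(g_{xx}(u,a)-g_{xx}(x,a)\big)du.$$
This has two consequences. First, along each path and uniformly in $i$,
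$$\rho_i=\widehat{g_a}(x,a)\Delta_iA+\tfrac12\widehat{g_{xx}}(x,a)(\Delta_iX)^2+o\big(\Delta_iA+(\Delta_iX)^2\big).\tag{3.2}$$
Second, by compactness of the support,
$$|\rho_i|\le C_g(1+X_\tau^*)\big(\min\{\Delta_iA,1\}+\min\{(\Delta_iX)^2,X^*_\tau\}\big).\tag{3.3}$$

Let $\nu$ be the first index $i$ such that $t_i\ge T$ or $\sum_{j<i}(\Delta_jX)^2>K+1$. Since $\{i<\nu\}\in\mathcal F_{t_i}$,
$$\mathbb E\big[\widehat g(X_{t_\nu},A_{t_\nu})-\widehat g(0,A_0)\big]=\mathbb E\sum_{i<\nu}\rho_i.$$
Treating the term $i=\nu-1$ separately in (3.3), we find
$$\sum_{i<\nu}|\rho_i|\le C_g(1+X_\tau^*)(2K+2+X_\tau^*),$$
which is integrable. Also $|\widehat g|\le C_g(1+X_\tau^*)$.

Pass to a subsequence along which the convergence in Lemma 3.1 is almost sure. Then $t_\nu$ is eventually the first grid point not smaller than $T$. By (3.2), $\sum_{i<\nu}\rho_i$ converges a.s. to the sum of the integrals appearing in (3.1). Dominated convergence completes the proof. ∎

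Note that, along each path, $T=\tau$ for all large $K$.

**Proof of Theorem 1.2.** Below, $C$ depends only on $p$.

*Step 1: (1.4) for $p>2$.* At every stopping time $S$,
$$\mathbb E_S|Y-X_S|\le(\mathbb E_SQ_\tau)^{1/2},\qquad\mathbb E_S(Q_\tau-Q_S)\le4\mathbb E_S(X_\tau^*)^2.$$
Apply (1.6) to $X$ with $m=p$ and to $Q$ with $m=p/2$. Then use Doob's martingale inequality in $L^{p/2}$.

*Step 2: a test function.* Let $p>1$, $p\ne3$. Put $\delta=3-p$ if $2<p<3$, and $\delta=1$ otherwise. Define
$$w=(x^2+\delta a)^{1/2},\qquad g(x,a)=2\int_0^x(x-u)(u^2+\delta a)^{p/2-1}du,\qquad\ell=g_a+\tfrac12g_{xx}.$$
The function $g$ is smooth for $a>0$, is convex in $x$, and satisfies
$$0\le g\le C|x|w^{p-1},\qquad|g_x|\le Cw^{p-1}.\tag{3.4}$$
From $g-xg_x=-\frac2p(w^p-(\delta a)^{p/2})$ and $\frac12g_{xx}=w^{p-2}$, we get
$$\ell-x\ell_x=\delta^{p/2}a^{p/2-1}+(1-\delta)w^{p-2}-(p-2)x^2w^{p-4}.\tag{3.5}$$
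Furthermore,
$$\ell_x=(p-2)\Big(\delta\int_0^x(u^2+\delta a)^{p/2-2}du+xw^{p-4}\Big),$$
so that
$$|\ell_x|\le Ca^{(p-3)/2}\ \text{ if }p<3,\qquad|\ell_x|\le Cw^{p-3}\ \text{ if }p>3.\tag{3.6}$$
With $A=\varepsilon+Q$, $\varepsilon>0$, formula (3.1) reads
$$\mathbb E\,\widehat g(X_T,A_T)=\mathbb E\int_0^T(\ell-x\ell_x+Y\ell_x)(X,A)\,dA.\tag{3.7}$$

*Step 3: $1<p<3$.* By the choice of $\delta$, the right-hand side of (3.5) is at least $\delta^{p/2}a^{p/2-1}$. By convexity, $\widehat g(X_T,A_T)\le g(Y,A_T)$. Hence (3.4), (3.6) and (3.7) give
$$\mathbb EA_T^{p/2}\le\varepsilon^{p/2}+C\,\mathbb E\big(|Y|^p+|Y|A_T^{(p-1)/2}\big).$$
Since $A_T$ is bounded, we can absorb the last term by Young's inequality. Letting $K\to\infty$ and $\varepsilon\to0$ yields
$$\|Q_\tau^{1/2}\|_p\le C\|Y\|_p.\tag{3.8}$$
Together with Step 1, this proves (1.5) for $2<p<3$.

*Step 4: $1<p\le2$.* Now (3.5) is at most $2a^{p/2-1}$, and
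$$g(x,a)\ge x^2w^{p-2}\ge|x|^p-a^{p/2}.$$
By (3.4) and Lemma 3.1, we may let $K\to\infty$ in (3.7). We obtain
$$\mathbb E|Y|^p\le C\,\mathbb E\big(A_\tau^{p/2}+|Y|A_\tau^{(p-1)/2}\big),$$
and therefore
$$\|Y\|_p\le C\|Q_\tau^{1/2}\|_p.\tag{3.9}$$

To estimate the maximal function, apply (3.1) to $h(x,a)=x^4a^{p-4}$ and $A_t=\max\{\varepsilon,X_t^*,Q_t^{1/2}\}$. For $|x|\le a$,
$$\widehat h\le4|Y|a^{p-1},\qquad\widehat{h_a}\ge(4-p)\big(3x^4a^{p-5}-4|Y|a^{p-2}\big),\qquad\tfrac12\widehat{h_{xx}}\ge-6(2|Y|+a)a^{p-3}.$$
Once $A$ exceeds $\max\{\varepsilon,Q_T^{1/2}\}$, it increases on $[0,T]$ only when $|X|=A$. Also $A\ge Q^{1/2}$. Therefore
$$\int_0^TX^4A^{p-5}dA\ge\frac{A_T^p-\varepsilon^p-Q_T^{p/2}}p,\qquad\int_0^TA^{p-3}dQ\le\frac2{p-1}Q_T^{(p-1)/2}.$$
It follows that
$$\mathbb EA_T^p\le C\,\mathbb E\big(\varepsilon^p+Q_T^{p/2}+|Y|A_T^{p-1}+A_TQ_T^{(p-1)/2}\big).$$
Young's inequality and the limits $K\to\infty$, $\varepsilon\to0$ give
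$$\|X_\tau^*\|_p\le C\big(\|Y\|_p+\|Q_\tau^{1/2}\|_p\big).$$
With (3.8) and (3.9), this proves (1.4) and (1.5) for $1<p\le2$.

*Step 5: $p>3$ and $X^*_\tau\in L^p$.* We replace $g$ by the $C^3$ function $g-\Lambda|x|^p$ and again take $A=\varepsilon+Q$. The bound (3.6) persists, and (3.5) becomes
$$a^{p/2-1}-(p-2)x^2w^{p-4}+\tfrac12\Lambda p(p-1)(p-3)|x|^{p-2}.$$
For $\Lambda=\Lambda(p)$ large, this is at least $\frac12a^{p/2-1}$. Indeed, by homogeneity we may take $a=1$. Then $(p-2)x^2w^{p-4}$ is at most $\frac12$ near $x=0$, and at most $C|x|^{p-2}$ elsewhere.

By Step 1, $W=X_\tau^*+A_\tau^{1/2}$ belongs to $L^p$, so we may let $K\to\infty$ in (3.7). Using (3.4) and (3.6), we get
$$\mathbb EA_\tau^{p/2}\le\varepsilon^{p/2}+C\,\mathbb E\big(|Y|W^{p-1}\big).$$
Let $\varepsilon\to0$. Hölder's inequality and Step 1 give $\|Q_\tau^{1/2}\|_p\le C\|Y\|_p$, and (1.5) follows. ∎

## 4. Counterexamples

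The following lemma produces COI processes with a drift.

**Lemma 4.1.** *Let $Z$ and $M$ be continuous square integrable martingales with $M_0=0$. Suppose that $d\langle M,Z\rangle=-\zeta(t)Z^2dt$ for a bounded deterministic measurable function $\zeta$. Then $X_t=\int_0^t\zeta Z\,ds+M_t$ is COI, and $\langle X\rangle=\langle M\rangle$.*

**Proof.** We have $\mathbb E_t(X_u-X_t)=Z_t\int_t^u\zeta\,dv$ and
$$\mathbb E_s[(X_t-X_s)Z_t]=\mathbb E_s\Big[\int_s^t\zeta Z^2dv+\langle M,Z\rangle_t-\langle M,Z\rangle_s\Big]=0.$$
This gives (1.1). The drift has finite variation, so it does not contribute to $\langle X\rangle$. ∎

**Proof of Theorem 1.3.** Let $B$ be a Brownian motion. The horizon $\tau$ may vary, since time can be rescaled.

*The exponent $3$.* Put $R_t=e^{B_t-3t/2}$ and $X=R-1$. For $s\le t$,
$$\mathbb E_sR_t=e^{-(t-s)}R_s,\qquad\mathbb E_sR_t^2=e^{-(t-s)}R_s^2.$$
Hence $\mathbb E_s[(R_t-R_s)R_t]=0$. Since $\mathbb E_t(R_u-R_t)$ is a deterministic multiple of $R_t$, the process $X$ is COI.

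The martingale $R^3$ has mean one and tends to zero a.s., so its supremum is not integrable. Thus $\|X_\tau\|_3\le2$, while $\|X_\tau^*\|_3\to\infty$ as $\tau\to\infty$. This proves part 2.

Since $R_t\to0$ both a.s. and in $L^2$, the process $X$ is continuous and COI on $[0,\infty]$. It satisfies $X_\infty=-1$ and $X^*_\infty\notin L^3$. A deterministic time change gives the last assertion of the theorem.

*The exponents $p\le1$.* Put $G_u=e^{B_u-u/2}$. Let $u(t)$ be the inverse of $u\mapsto\int_0^uG_v^*/G_v\,dv$. Then $u(t)\le t$, and $u(t)\to\infty$ a.s. In the time-changed filtration, define the martingales
$$Z_t=G_{u(t)},\qquad M_t=-\int_0^{u(t)}G^*\,dB.$$
Their maximal functions on bounded intervals have all moments. Since $du=(Z/Z^*)\,dt$,
$$d\langle Z\rangle=\frac{Z^3}{Z^*}dt,\qquad d\langle M\rangle=ZZ^*dt,\qquad d\langle M,Z\rangle=-Z^2dt.$$
By Lemma 4.1, $X=I+M$ is COI, where $I_t=\int_0^tZ\,ds$. We have $\langle X\rangle_\tau\le Z_\tau^*I_\tau$, so
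$$\mathbb E\langle X\rangle_\tau^{p/2}\le\big(\mathbb E(Z_\tau^*)^p\big)^{1/2}\big(\mathbb EI_\tau^p\big)^{1/2}.$$
The classical Burkholder–Davis–Gundy inequality for $M$ gives
$$\mathbb E|X_\tau|^p\ge\mathbb EI_\tau^p-C_p\,\mathbb E\langle X\rangle_\tau^{p/2}.$$
It therefore suffices to show that $\mathbb E(Z_\tau^*)^p=o(\mathbb EI_\tau^p)$ as $\tau\to\infty$.

For $p<1$, this holds because $\mathbb P(G_\infty^*\ge x)\le1/x$, while $I_\tau=\int_0^{u(\tau)}G^*dv\ge u(\tau)\to\infty$.

For $p=1$, we have $\mathbb EI_\tau=\tau$. On $[0,1]$, consider $\psi(y)=\tau y-\log(1+\tau y)$. It satisfies
$$0\le\psi\le\tau,\qquad y^2\psi''(y)\le1,\qquad\psi'(1)-\psi(1)\ge\log\tau-1.$$
With $y=Z/Z^*$, Itô's formula gives
$$d\big(Z^*\psi(y)\big)=\psi'(y)\,dZ-\big(\psi'(1)-\psi(1)\big)dZ^*+\tfrac12y^2\psi''(y)Z\,dt.$$
Taking expectations, we obtain $0\le\tau-(\log\tau-1)(\mathbb EZ_\tau^*-1)+\tau/2$. Hence $\mathbb EZ_\tau^*=O(\tau/\log\tau)$, as required. ∎

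**Example 4.2.** A continuous COI process need not be a semimartingale. On $(0,1]$, put $\zeta(t)=t^{-3/2}/\log(e/t)$ and
$$X^\varepsilon_t=\int_0^t\mathbf 1_{\{s>\varepsilon\}}\zeta(s)\,(B_s\,ds-B_s^2\,dB_s).$$
By Lemma 4.1, the processes $X^\varepsilon$ and their differences are COI. Since $\int_0^1\zeta^2t^2dt<\infty$, Theorem 1.2 shows that $X^\varepsilon$ converges, uniformly in time and in $L^2$, to a continuous COI process $X$.

If $X$ were a semimartingale, then $J=\int_0^1\zeta|B|\,dt$ would be finite a.s. We rule this out by the argument of Jeulin's lemma. Choose $K$ such that $\Gamma=\{J\le K\}$ has positive probability. Since $B_t/\sqrt t$ is standard normal, $\mathbb E(|B_t|\mathbf 1_\Gamma)\ge c\sqrt t$ with $c>0$ independent of $t$. Then $K\ge c\int_0^1\zeta\sqrt t\,dt=\infty$, a contradiction.

## 5. BMO processes and the martingale property

We keep the notation $Y=X_\tau$ and $Q=\langle X\rangle$. If $s<t$ and $\Gamma\in\mathcal F_s$ has positive probability, then $(X_u-X_s)_{u\in[s,t]}$ is COI under $\mathbb P(\cdot|\Gamma)$. We call this *restarting*.

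**Proof of Theorem 1.5(1).** Suppose that $\mathbb E_s(Y-X_s)^2\le\kappa$ for all $s$. Let $r_s=\mathbb E_sY-X_s$ and $b=\sup_s\|r_s^-\|_\infty\le\sqrt\kappa$. Assume that $b>0$ and put $\theta=1/b$. By right-continuity, $1+\theta r\ge0$ at all times.

Let $\mathcal E_t=\exp(\theta X_t-\theta^2Q_t/2)$. Apply (3.1) with $A=1+Q$ and $g=\exp(\theta x-\theta^2(a-1)/2)$. Since $g_a+\frac12g_{xx}=0$, conditioning on $\mathcal F_T$ gives
$$\mathbb E[\mathcal E_T(1+\theta r_T)]=1+\theta\,\mathbb EY.$$
Fatou's lemma and Jensen's inequality now yield
$$1+\theta\,\mathbb EY\ge\mathbb E\mathcal E_\tau\ge\exp\big(\theta\,\mathbb EY-\theta^2\mathbb EY^2/2\big)\ge\exp(-1-\theta^2\kappa/2)=:c>0.$$
By restarting, with the same $\theta$ and $\kappa$, we have $1+\theta\,\mathbb E(r_s|\Gamma)\ge c$ for all $s$ and all $\Gamma\in\mathcal F_s$ of positive probability. Thus $r_s\ge-(1-c)b$ for every $s$, which contradicts the definition of $b$.

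Hence $r\ge0$. The same argument for $-X$ gives $r=0$, that is, $X_s=\mathbb E_sY$. ∎

**Proof of Corollary 1.6.** Expanding $(X_u-X_s)^2$ shows that $X$ is COI. By Theorem 1.5(1), it is a martingale. Its quadratic variation is $t$, so Lévy's theorem applies.

For the second claim, let $(B^1,B^2)$ be a planar Brownian motion. Put $v=(\cos B^2,\sin B^2)$ and $v^\perp=(-\sin B^2,\cos B^2)$, so that $dv=v^\perp dB^2-\frac12v\,dt$. Define $X_0=0$ and
$$dX=v\,dt+v\,dB^1-v^\perp dB^2.$$
The drift of $t\mapsto(X_t-X_s)\cdot v_t$ is $1-1-\frac12(X_t-X_s)\cdot v_t$. Hence $\mathbb E_s[(X_t-X_s)\cdot v_t]=0$ for all $t\ge s$. Itô's formula then gives $\mathbb E_s|X_t-X_s|^2=2(t-s)$. However, $\mathbb EX_t=2(1-e^{-t/2})(1,0)$ is not constant. ∎

For the second part of Theorem 1.5, we use the Hermite polynomials defined by $e^{\lambda y-\lambda^2q/2}=\sum_n\lambda^nH_n(y,q)/n!$. They satisfy
$$\sum_n|\lambda^nH_n(y,q)|/n!\le e^{|\lambda y|+\lambda^2q/2}\qquad(q\ge0).\tag{5.1}$$

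**Lemma 5.1.** *Let $U$ and $V\ge0$ be random variables with all moments. Suppose that $\mathbb EH_n(U,V)=0$ for all $n\ge2$, and that $\mathbb Ee^{\eta^2V/2}<\infty$ for some $\eta>0$. Then*
$$F(\lambda):=\mathbb Ee^{\lambda U-\lambda^2V/2}=1+\lambda\,\mathbb EU\qquad\text{for }|\lambda|<\eta.$$

**Proof.** We first treat $|\lambda|\le\eta/16$. The classical bound on the zeros of Hermite polynomials gives $H_{2n}(y,q)=\prod_{j=1}^n(y^2-x_j^2q)$ with $0\le x_j^2\le8n$. Distinguishing whether or not $y^2\ge16nq$, we find
$$y^{2n}\le2^nH_{2n}(y,q)+2(32nq)^n.$$
Since $(2n)!\ge n^nn!$, it follows that $\mathbb E\cosh(\lambda U)\le2\,\mathbb Ee^{32\lambda^2V}$. By the Cauchy–Schwarz inequality, $e^{|\lambda U|+\lambda^2V/2}$ is integrable for $|\lambda|\le\eta/16$. By (5.1), we may integrate the series term by term, which gives the claim in this range.

To extend the range, we may assume that $\eta=1$ and $\lambda>0$. Let $\lambda_*$ be the supremum of the $\lambda\le1$ such that the identity holds on $[0,\lambda]$, and suppose that $\lambda_*<1$. By Fatou's lemma, $F(\lambda_*)<\infty$. For $0<\lambda<\lambda_*$, put
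$$d\widetilde{\mathbb P}=F(\lambda)^{-1}e^{\lambda U-\lambda^2V/2}d\mathbb P,\qquad\widetilde U=U-\lambda V,\qquad\widetilde\eta^{\,2}=(\lambda_*-\lambda)(\lambda_*^{-1}-\lambda).$$
Hölder's inequality gives
$$F(\lambda)\,\widetilde{\mathbb E}e^{\widetilde\eta^2V/2}\le F(\lambda_*)^{\lambda/\lambda_*}\big(\mathbb Ee^{V/2}\big)^{1-\lambda/\lambda_*}<\infty.$$
Moreover, $\widetilde{\mathbb E}e^{\mu\widetilde U-\mu^2V/2}=F(\lambda+\mu)/F(\lambda)$ is finite and affine for $\mu$ near $0$. By the Cauchy–Schwarz inequality, $|\widetilde U|$ has a finite exponential moment under $\widetilde{\mathbb P}$. Using (5.1) and comparing coefficients, we get $\widetilde{\mathbb E}H_n(\widetilde U,V)=0$ for $n\ge2$.

The first part of the proof now shows that $F$ is affine on $[\lambda-\widetilde\eta/16,\lambda+\widetilde\eta/16]$. When $\lambda$ is close to $\lambda_*$, we have $\lambda+\widetilde\eta/16>\lambda_*$. This contradicts the definition of $\lambda_*$. ∎

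**Proof of Theorem 1.5(2).** By restarting, it suffices to show that $\theta|\mathbb EY|\le1$. By (1.4), $X_\tau^*$ has all moments. Apply (3.1) to $g=H_n(x,a-1)$ and $A=1+Q$, and let $K\to\infty$. Since $g_a+\frac12g_{xx}=0$, this gives $\mathbb EH_n(Y,Q_\tau)=0$ for $n\ge2$. By Lemma 5.1, $1+\lambda\,\mathbb EY>0$ for all $|\lambda|<\theta$, which is the claim.

For optimality, let $\alpha,z\in(0,1)$ and consider the diffusion
$$dR=-R\,dt+\alpha R\sqrt{1-R}\,dB,\qquad R_0=z,$$
up to its exit from $(0,1)$. It does not reach $0$, because the coefficients vanish at $0$ and are Lipschitz near $0$. Put
$$\sigma(x)=\frac{x}{\alpha\sqrt{1-x}},\qquad\theta=1-\frac{\alpha^2}2,\qquad\gamma=\frac\theta{\alpha^2},\qquad\Phi(x)=(1-x)^{-\gamma}e^{-\gamma x}\ge1.$$
The generator $\mathcal L$ of $R$ satisfies
$$\frac{\mathcal L\Phi}\Phi=\frac{x^2}{1-x}\Big(-\gamma+\frac{\alpha^2}2(\gamma+\gamma^2x^2)\Big)\le-\frac{\theta^2}2\sigma^2.$$
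Hence $\Phi(R_t)\exp\big(\frac{\theta^2}2\int_0^t\sigma(R)^2ds\big)$ is a positive local supermartingale. It follows that $R$ does not reach $1$, and that
$$\mathbb E\exp\Big(\frac{\theta^2}2\int_0^\tau\sigma(R)^2ds\Big)\le\Phi(z).$$

Apply Lemma 4.1 with $Z_t=e^tR_t$, $\zeta(t)=e^{-t}$ and $M=-\int\sigma(R)\,dB$. The resulting COI process satisfies $\mathbb Ee^{\theta^2\langle X\rangle_\tau/2}<\infty$ and
$$\theta\,\mathbb EX_\tau=(1-\alpha^2/2)\,z\,(1-e^{-\tau}).$$
This tends to $1$ as $\alpha\to0$, $z\to1$ and $\tau\to\infty$. ∎

## References

[BDG72] D. L. Burkholder, B. J. Davis and R. F. Gundy, Integral inequalities for convex functions of operators on martingales, *Proc. Sixth Berkeley Symp.*, Vol. II, 1972, 223–240.

[Dav70] B. Davis, On the integrability of the martingale square function, *Israel J. Math.* 8 (1970), 187–190.

[Dav76] B. Davis, On the $L^p$ norms of stochastic integrals and other martingales, *Duke Math. J.* 43 (1976), 697–704.

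[Doo53] J. L. Doob, *Stochastic Processes*, Wiley, 1953.

[Föl81] H. Föllmer, Calcul d'Itô sans probabilités, *Séminaire de Probabilités XV*, Lecture Notes in Math. 850, 1981, 143–150.

[Gar73] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.

[Kaz94] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[KS91] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[Lê22] K. Lê, Maximal inequalities and weighted BMO processes, arXiv:2211.15550. Numbering refers to the version of November 2022.

[Nov72] A. A. Novikov, On an identity for stochastic integrals, *Theory Probab. Appl.* 17 (1972), 717–720.

[RdC84] J. Ruiz de Chavez, Le théorème de Paul Lévy pour des mesures signées, *Séminaire de Probabilités XVIII*, Lecture Notes in Math. 1059, 1984, 245–255.

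[Str73] D. W. Stroock, Applications of Fefferman–Stein type interpolation to probability theory and analysis, *Comm. Pure Appl. Math.* 26 (1973), 477–495.
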